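# Adaptation Complexity of Universal Safety Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *universal controller* is built from a specification alone and is adapted to a given plant by checking *prophecies*, which are yes/no properties of the plant. We ask how many checks adaptation requires in the worst case if the plant has $n$ states, is accessed only through prophecies, and the result must be a stand-alone controller. For every safety specification that is realizable with some plant, we show that this number is $O(1)$, $\Theta(\log n)$, $\Theta(n)$, or between $\Omega(n\log\log n)$ and $O(n\log n)$. The case can be determined in polynomial time from a deterministic safety automaton. The last case contains infinitely many growth rates: there are safety LTL formulas with cost $\Theta(n\log\log n)$, $\Theta(n\log n)$, and $\Theta(n(\log n)^{k/(k+1)})$ for every $k\ge1$. Rates strictly between $n$ and $n\log n$ occur only if the automaton has a state from which every plant can be controlled, but not all by the same controller.

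## 1 Introduction

Controller synthesis usually starts from a temporal specification and a complete model of the plant. Finkbeiner, Metzger, Nayak, and Schmuck [1] separate these two inputs. They compute a *universal controller* from the specification and guard each of its outputs by a set of plants, called a *prophecy*. Once the plant is known, checking the prophecies specializes the universal controller to an ordinary one. The appeal of the method is that much of the plant may be irrelevant to the specification.

This raises a quantitative question: *how many prophecies must be checked?* We allow arbitrary prophecies, but we charge for everything that the adaptation learns about the plant, including its transitions. The answer then depends only on the specification and on the number $n$ of plant states. It is the logarithm of the number of ordinary controllers that a universal controller must be able to become.

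**Example 1.** Let the plant, the controller, and the environment each output one bit per step, called $p$, $c$, and $e$. The controller chooses $c$ before seeing the current $p$.

| Specification | Information that suffices | Checks |
|---|---|---|
| $\varphi_1 = c\leftrightarrow p$ | the first output | $1$ |
| $\varphi_2=(\neg c\wedge\neg p)\ W\ (e\vee(c\wedge p))$ | the time of the first $p$ while $e$ is false | $\Theta(\log n)$ |
| $\varphi_3=(c\leftrightarrow p)\ W\ e$ | the outputs along one lasso | $\Theta(n)$ |
| $\varphi_4=\Box\neg p$ | the transition table | $\Theta(n\log n)$ |

Up to negating $e$, the automaton of $\varphi_3$ is that of the running example in [1]. The formula $\varphi_4$ has the form of their collision-avoidance benchmark.

A bit, a number, a word, and a graph look like a complete list of the things a controller might need to know. We show that the list is complete for a natural class of specifications, and that in general it misses infinitely many cases.

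**Contribution.** For safety specifications that are realizable with some plant, we prove three gaps. The number of checks is never strictly between constant and $\log n$, between $\log n$ and $n$, or between $n$ and $n\log\log n$. The side of each gap is decidable (Theorem 1). If one controller suffices from every automaton state at which all plants can be controlled, then only the four rates of Example 1 occur (Theorem 2). Without this condition, the rate $n\log\log n$ occurs (Theorem 3), so none of the three gaps can be widened. So do the rates
$$n(\log n)^{1/2},\quad n(\log n)^{2/3},\quad n(\log n)^{3/4},\quad\dots$$
(Theorem 4). We do not determine all rates between $n\log\log n$ and $n\log n$.

**Related Work.** The prophecies of [1] are tree automata, and a later paper learns CTL approximations of them [2]. Our lower bounds hold for every representation. A single controller for all realizable plants is a *dominant* strategy [3]. For bounded environments, Kupferman et al. [4] compare having one system for all environments with having one for each. We measure the range between these extremes. *Explorable* automata [5] similarly replace one run by finitely many, but those runs read a common word, whereas a plant can answer different controllers differently. Counting the members of a sufficient family also underlies advice complexity [6], finite controller coverings [7], and invariance entropy [8]. We know of no earlier classification of this number as a function of plant size.

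Our proofs borrow from the qualitative analysis of concurrent reachability games by de Alfaro, Henzinger, and Kupferman [9], extended to branching games by Etessami et al. [10]. The regions $\mathsf{Dom}$, $\mathsf{Rand}$, and $\mathsf{Pol}$ below, and the geometric weights in Lemma 7, are adapted from that work. The additional difficulty here is that all branches share the same $n$ plant states, and this sharing produces the intermediate rates. Their analysis uses the halving argument from learning theory [11] and the idea of exhausting an opponent's randomness, known from repeated games [12].

## 2 Preliminaries

Logarithms are binary. Constants in asymptotic notation may depend on the specification.

*Plants and Controllers.* We use the architecture of [1]. Let $P$, $C$, and $E$ be the finite sets of valuations of the plant, controller, and environment propositions. A *plant* is a finite Moore machine with inputs $C\times E$ and outputs $P$. A *controller* is a finite Moore machine with inputs $P\times E$ and outputs $C$. In each step, the machines emit $p$ and $c$, the environment picks any $e$, and both machines update their states. A *strategy* is an arbitrary function $(P\times E)^*\to C$.

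*Specifications.* A safety specification $\varphi$ is given by a deterministic automaton $\mathcal A=(Q,q_0,\delta,F)$ over $P\times C\times E$, whose accepting runs are those that stay in $F$. A safety LTL formula can be translated into such an automaton in doubly exponential time [13]. A controller is *correct* for a plant from $q$ if all resulting runs from $q$ stay in $F$. The plant is *admissible* from $q$ if it has a correct controller. We omit "from $q$" if $q=q_0$. Throughout, we assume that some plant is admissible and that $n$ is large.

*Live and Free States.* Writing $\mu$ and $\nu$ for least and greatest fixed points, let
$$\begin{aligned}
\mathsf{Live}&=\nu Y.\{q\in F\mid \exists p\,\exists c\,\forall e.\ \delta(q,p,c,e)\in Y\},\\
\mathsf{Free}&=\nu Y.\{q\in F\mid \forall p\,\exists c\,\forall e.\ \delta(q,p,c,e)\in Y\}.
\end{aligned}$$
If some plant is admissible from $q$, then $q$ is live. If $q$ is free, then every plant is admissible from $q$, because a controller that simulates the plant knows $p$ in advance.

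Conversely, consider the plant with state set $Q$ that tracks $\mathcal A$. At each $q\in F\setminus\mathsf{Free}$, let it output a $p$ such that, for every $c$, some $e$ leads to a state removed earlier in the computation of $\mathsf{Free}$. We call this plant the *spoiler*. Started in a non-free state $q$, it is not admissible from $q$.

## 3 Adaptation Cost

An *adaptation procedure* for size $n$ is a binary decision tree whose inner nodes are prophecies, that is, sets of plants, and whose leaves are controllers. Every admissible plant with at most $n$ states must reach a leaf that is correct for it.

**Definition 1 (Adaptation cost).** Let $N_\varphi(n)$ be the least size of a set of controllers that contains a correct controller for every admissible plant with at most $n$ states. The *adaptation cost* of $\varphi$ is $I_\varphi(n)=\log N_\varphi(n)$.

**Proposition 1.** *The least depth of an adaptation procedure for size $n$ is $\lceil I_\varphi(n)\rceil$. Moreover, $I_\varphi(n)=O(n\log n)$.*

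*Proof.* A tree of depth $d$ has at most $2^d$ leaves. Conversely, number the controllers of an optimal set and assign to each plant the number of a correct one. The $j$-th prophecy asks for the $j$-th bit of that number. Finally, there are $2^{O(n\log n)}$ plants with at most $n$ states, up to isomorphism. ∎

## 4 Scripts and Regions

In this section, we replace plants by graphs that list the allowed controller outputs explicitly. We then define the sets of automaton states that determine the cost.

### 4.1 Scripts

For a live state $q$ and $p\in P$, let $K_p=\{c\mid\forall e.\ \delta(q,p,c,e)\in\mathsf{Free}\}$. The *moves* at $q$ are the following pairs:

- $(p,K_p)$, if $K_p\neq\emptyset$;
- $(p,\{c\})$, if $K_p=\emptyset$ and $\delta(q,p,c,e)$ is live for all $e$.

A move $a=(p,K)$ *emits* $p$ and *allows* the outputs in $K$. The *successors* of the pair $(a,c)$ are the states $\delta(q,p,c,e)$, indexed by $e$. Every live state has a move. A move at $q$ is determined by $p$ and any one output that it allows. Hence a strategy whose outputs have been allowed so far knows the current state and all past moves.

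**Definition 2 (Script).** A *script* is a finite graph in which each node carries a live state $q$ and a move $(p,K)$ at $q$. For each $c\in K$ and $e\in E$, the node has one edge to a node with state $\delta(q,p,c,e)$. A strategy *follows* a node if, when run from that node against any environment inputs, it only produces allowed outputs.

Every node is followed by a controller that tracks the script. Let $N'(n)$ be the least number of controllers such that every node with state $q_0$, in every script with at most $n$ nodes, is followed by one of them.

**Lemma 1.** *Let $q$ be a state.*

1. *For every $n$-state plant admissible from $q$, there is a node with state $q$ in a script with at most $|Q|n$ nodes such that all controllers following it are correct for the plant from $q$.*
2. *For every node with state $q$ in an $n$-node script, there is a plant with $n+|Q|$ states whose correct controllers from $q$ are exactly those that follow the node.*

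*In particular, $N_\varphi(n)\le N'(|Q|n)$ and $N'(n)\le N_\varphi(n+|Q|)$.*

*Proof.* (1) The nodes are the pairs $(q',s)$ such that the plant started in $s$ is admissible from $q'$. Let $p$ be the output of $s$. Use the move $(p,K_p)$ if $K_p\ne\emptyset$. Otherwise use $(p,\{c\})$, where $c$ is the first output of a correct controller. In both cases, allowed outputs lead to nodes again. A controller that follows the initial node therefore keeps $\mathcal A$ in $F$.

(2) Read the script as a plant. At a node with state $q'$ that emits $p$, send each input $(c,e)$ with $c$ not allowed to the spoiler state $\delta(q',p,c,e)$. A controller that follows the node is correct. If a controller produces an output $c$ that is not allowed, then $c\notin K_p$. Some $e$ then leads to the spoiler in a non-free state, so the controller is incorrect. ∎

All growth rates in this paper are invariant under linear changes of $n$, so it suffices to estimate $\log N'$. We call a distribution on nodes with a common state *$\beta$-hard* if every strategy follows the drawn node with probability at most $\beta$.

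**Lemma 2.**

1. *$N'(n)$ is unchanged if strategies are used in place of controllers.*
2. *If there is a $\beta$-hard distribution on nodes with state $q_0$ in scripts with at most $n$ nodes, then $N'(n)\ge1/\beta$.*
3. *If some random strategy follows each such node with probability at least $\pi$, then $N'(n)=O(n\log n)/\pi$.*

*Proof.* (1) Suppose that one strategy follows finitely many given nodes. A controller stores the set of current nodes compatible with the history. It outputs the first output of some strategy that follows all of them. Such a strategy then also exists for the next set.

(2) This is the union bound.

(3) Up to isomorphism, there are $2^{O(n\log n)}$ nodes to be followed. A set of $j$ independent samples misses each with probability at most $(1-\pi)^j$. ∎

We fix a script with one *default node* for each live state. Edges left unspecified in a construction lead to default nodes.

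### 4.2 Regions

Let $a$ be a move at $q$, and let $X,Y,W\subseteq\mathsf{Live}$. We write:

- $\mathrm{exit}_X(a,c)$ if $a$ allows $c$ and all successors lie in $X$;
- $\mathrm{stay}_Y^W(a,c)$ if $a$ allows $c$, the successor for some $e^*$ lies in $Y$, and the successors for all $e\ne e^*$ lie in $W$.

**Definition 3 (Regions).** With $q$ ranging over live states, $a$ over moves at $q$, and $B$ over nonempty subsets of $C$, let
$$\begin{aligned}
\mathsf{Dom}&=\nu Y.\{q\mid\exists c\,\forall a.\ \mathrm{exit}_Y(a,c)\},\\
\mathsf{Fin}&=\mu X.\nu Y.\{q\mid(\forall a\,\exists c.\ \mathrm{exit}_X(a,c))\vee\exists c\,\forall a.\,(\mathrm{exit}_X(a,c)\vee\mathrm{stay}^{\mathsf{Dom}}_Y(a,c))\},\\
\mathsf{Rand}&=\mu X.\nu Y.\{q\mid\exists B\,\forall a.\,((\exists c\in B.\ \mathrm{exit}_X(a,c))\vee\forall c\in B.\ \mathrm{stay}^{\mathsf{Dom}}_Y(a,c))\},\\
\mathsf{Pol}&=\mu X.\nu Y.\{q\mid\exists c\,\forall a.\,((\exists c'.\ \mathrm{exit}_X(a,c'))\vee\mathrm{stay}^{\mathsf{Dom}}_Y(a,c))\},\\
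\mathsf{Lin}&=\mu X.\nu Y.\{q\mid\forall a\,\exists c.\,(\mathrm{exit}_X(a,c)\vee\mathrm{stay}^{\mathsf{Rand}}_Y(a,c))\}.
\end{aligned}$$

Taking $Y=\mathsf{Dom}$ shows that $\mathsf{Dom}\subseteq\mathsf{Fin}$. The condition for $\mathsf{Fin}$ implies that for $\mathsf{Rand}$, with $B=C$ or $B=\{c\}$. The latter implies that for $\mathsf{Pol}$, with any $c\in B$, which in turn implies that for $\mathsf{Lin}$. Hence
$$\mathsf{Dom}\subseteq\mathsf{Fin}\subseteq\mathsf{Rand}\subseteq\mathsf{Pol}\subseteq\mathsf{Lin}.$$

**Example 2.** For $\varphi_2$ and $\varphi_3$, the moves at $q_0$ are $(0,\{0\})$ and $(1,\{1\})$, and $\mathsf{Dom}$ consists of the accepting sink. For $\varphi_2$, the first move stays at $q_0$ and the second exits to the sink, so $q_0\in\mathsf{Pol}\setminus\mathsf{Fin}$. For $\varphi_3$, both moves stay, so $q_0\in\mathsf{Lin}\setminus\mathsf{Pol}$. For $\varphi_4$, no state is free. The moves are $(0,\{0\})$ and $(0,\{1\})$, both values of $e$ lead back to $q_0$, and all five regions are empty.

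**Lemma 3.** *For $q\in\mathsf{Dom}$, one controller follows all nodes with state $q$. There is a fixed script in which, for every live $q\notin\mathsf{Dom}$, no strategy follows all nodes with state $q$.*

*Proof.* In $\mathsf{Dom}$, always output the witness $c$. Outside $\mathsf{Dom}$, for each first output $c$ there is a move that forbids $c$ or has a successor removed earlier in the fixed-point computation. By induction, each strategy fails on some tree of moves of depth at most $|Q|$, completed by default nodes. Take the union of all these trees. ∎

We call the nodes of this script *traps*. Let $m\ge2$ bound both the number of traps and the number of moves at a state. For live $q\notin\mathsf{Dom}$, the uniform distribution on the traps with state $q$ is $(1-1/m)$-hard.

## 5 Classification of Safety Specifications

In this section, we prove that the regions determine the adaptation cost as follows.

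**Theorem 1.** *Let $\varphi$ be a safety specification with an admissible plant.*

1. *If $q_0\in\mathsf{Fin}$, then one finite set of controllers serves all admissible plants, so $I_\varphi(n)=O(1)$.*
2. *If $q_0\in\mathsf{Pol}\setminus\mathsf{Fin}$, then $I_\varphi(n)=\Theta(\log n)$.*
3. *If $q_0\in\mathsf{Lin}\setminus\mathsf{Pol}$, then $I_\varphi(n)=\Theta(n)$.*
4. *If $q_0\notin\mathsf{Lin}$, then $I_\varphi(n)=\Omega(n\log\log n)$ and $I_\varphi(n)=O(n\log n)$.*

*The case can be determined in time polynomial in the transition table of $\mathcal A$.*

### 5.1 Upper Bounds

**Lemma 4.** *Consider the nodes with a given state $q$.*

1. *If $q\in\mathsf{Fin}$, finitely many controllers suffice to follow all of them.*
2. *If $q\in\mathsf{Rand}$, some random strategy follows each of them with probability at least a constant $\pi>0$.*
3. *If $q\in\mathsf{Pol}$, then $n^{O(1)}$ controllers suffice for scripts with at most $n$ nodes.*
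4. *If $q\in\mathsf{Lin}$, some random strategy follows each of them with probability $2^{-O(n)}$ in scripts with at most $n$ nodes.*

*Proof.* Write the region as $\mu X.\nu Y.\Phi(X,Y)$. Put $X_0=\emptyset$ and $X_{i+1}=\nu Y.\Phi(X_i,Y)$, so that $X_{i+1}=\Phi(X_i,X_{i+1})$. There are at most $|Q|$ stages, and we use induction on $i$. Fix all witnesses in the definitions. Let $k_i$ and $\pi_i$ denote the number of controllers and the probability obtained for $X_i$, with $k_0=\pi_0=1$.

From a node with state in $X_{i+1}$, each strategy below moves along a *main line* of staying pairs, on which the environment picks $e^*$. If the environment picks another value, the strategy switches to the controller of Lemma 3 or, in part 4, to a strategy from part 2. An exit to $X_i$ ends the main line. For each value of $e$, the strategy then switches to a strategy for $X_i$.

(1) At states satisfying the second disjunct, output its witness $c$. At the first other state, output a preselected $c'$. For a given starting node, some choice of $c'$ exits there. The main line has at most one exit, so $k_{i+1}=|C|k_i^{|E|}$ finite-state controllers suffice.

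(2) Output a uniformly random element of $B$. As long as the move has no exit in $B$, every choice stays. At the first move with an exit in $B$, if there is one, an exit is chosen with probability at least $1/|C|$. With independent strategies afterwards, we can take $\pi_{i+1}=\pi_i^{|E|}/|C|$.

(3) Output the witness $c$ as long as it stays. This main line is the orbit of a partial function on nodes. It is therefore infinite, or it reaches within $n$ steps a node at which some $c'$ exits. Preselect that time (or "never"), the output $c'$, and the subsequent controllers. This gives $k_{i+1}=(n+1)|C|k_i^{|E|}$.

(4) At each node, use the witness $c$ for its state and move. The main line ends in an exit within $n$ steps or is a lasso with at most $n$ nodes. Guess its sequence of moves and its loop point, if any, uniformly among the $2^{O(n)}$ possibilities. For each position and each $e\neq e^*$, draw an independent strategy from part 2, and reuse it on every pass through the loop. Draw independent strategies for $X_i$ at the exit. This gives $\pi_{i+1}\ge2^{-O(n)}\pi^{n|E|}\pi_i^{|E|}$. ∎

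### 5.2 Lower Bounds

Let $G=\mu X.\nu Y.\Phi(X,Y)$ be one of the four regions other than $\mathsf{Dom}$. Let $W=\mathsf{Rand}$ if $G=\mathsf{Lin}$, and $W=\mathsf{Dom}$ otherwise. All states in the rest of this section are live.

The sets $Y_0=\mathsf{Live}$ and $Y_{r+1}=\Phi(G,Y_r)$ decrease to $G$. The *rank* of $q\notin G$ is the number $r<|Q|$ with $q\in Y_r\setminus Y_{r+1}$.

A pair $(a,c)$ at $q\notin G$ is *fatal* if $a$ forbids $c$, and an *exit* if $\mathrm{exit}_G(a,c)$ holds. For every other pair, fix a *main direction* $e^*$ whose successor is outside $G$. Such a pair is:

- a *split* if the successor for some $e\ne e^*$ is outside $W$, in which case we fix one such *side direction*;
- a *descent* if it is not a split and its main successor has lower rank than $q$;
- *idle* otherwise.

Fatal pairs, splits, and descents *make progress*. Along main directions, any $|Q|$ consecutive steps that make progress include a fatal pair or a split.

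An idle pair at rank $r$ satisfies $\mathrm{stay}^W_{Y_r}$. Since $q\notin\Phi(G,Y_r)$, we obtain the following facts at every $q\notin G$.

- **(F)** For $G=\mathsf{Fin}$: some move has no exit, and every output makes progress with some move.
- **(R)** For $G=\mathsf{Rand}$: for every nonempty $B$, some move has no exit in $B$ and makes progress with some $c\in B$.
- **(P)** For $G=\mathsf{Pol}$: every output makes progress with some move that has no exit.
- **(L)** For $G=\mathsf{Lin}$: some move makes progress with every output.

**Lemma 5.** *If $q_0\notin\mathsf{Fin}$, then $N'(n)=\Omega(n)$.*

*Proof.* Given $k\ge1$ strategies and a state $q\notin\mathsf{Fin}$ of rank $r$, we build a node with state $q$ that none of them follows. Apart from traps and default nodes, we use at most $(2k-2)|Q|+r+1\le(2k-1)|Q|$ nodes. The proof is by lexicographic induction on $(k,r)$, using (F).

Suppose that the first outputs of the strategies differ. Use a move without exit and group the strategies by first output. Groups with a forbidden output fail at once. Defeat each other group inductively in its main direction. There are at least two groups, so this takes at most $1+(2k-2)|Q|$ nodes.

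Suppose that all first outputs equal $c$. Use a move that makes progress with $c$. If the pair is fatal, we are done. If it is a descent, continue with lower rank. If it is a split, defeat one strategy by a trap in the side direction, and defeat any remaining ones inductively in the main direction. The size bound holds in each case. ∎

**Layered Scripts.** The remaining bounds use one random construction. Suppose that we have a distribution on the moves at each $q\notin G$, and a $\beta$-hard distribution on *side nodes* for each state outside $W$, all within one fixed script. Add nodes $(q,t)$ for $q\notin G$ and $0\le t<T$, and draw their moves independently. Main directions lead to the next layer, or to default nodes after the last layer. Each side direction leads to an independently drawn side node.

The *main play* of a strategy starts at $(q,0)$ and takes main directions. It ends at a fatal pair, at an exit, or after $T$ steps. Given the state, the move in each step is independent of the past and of the current output. The main play does not depend on the side nodes, and the strategy has to follow the side node at each of its splits. Hence
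$$\Pr[\text{the strategy follows }(q,0)]\le\mathbb E\big[\mathbf 1_{\text{no fatal pair}}\cdot\beta^{\text{number of splits}}\big].\tag{1}$$

**Lemma 6.** *If $q_0\notin\mathsf{Pol}$, then $N'(n)=2^{\Omega(n)}$.*

*Proof.* Use traps as side nodes, and draw each move uniformly among those without exit. By (P), every step makes progress with conditional probability at least $1/m$. Each block of $|Q|$ steps thus contains a fatal pair or a split with conditional probability at least $m^{-|Q|}$. So (1) is at most $(1-m^{-|Q|-1})^{\lfloor T/|Q|\rfloor}$. The script has $O(T)$ nodes, and Lemma 2 applies. ∎

**Lemma 7.** *There is $\gamma>0$ such that, for all large $n$, some script with at most $n$ nodes carries a $(\log n)^{-\gamma}$-hard distribution for every $q\notin\mathsf{Rand}$.*

*Proof.* We first define the move distributions. At $q\notin\mathsf{Rand}$, put $B_0=C$. While $B_j\ne\emptyset$, let $a_j$ be the move given by (R) for $B_j$, and let $B_{j+1}$ consist of those $c\in B_j$ for which $(a_j,c)$ is idle. This produces at most $|C|$ moves. For a parameter $\eta\le1/2$, draw the index $j$ with probability proportional to $\eta^j$. An output $c\in B_j\setminus B_{j+1}$ is idle with all earlier moves and makes progress with $a_j$. For every output, therefore,
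$$\Pr[\text{progress}]\ge\eta^{|C|},\qquad\Pr[\text{exit}]\le2\eta\Pr[\text{progress}].\tag{2}$$

For an integer $s\ge2$, define
$$g_0=1,\qquad\eta_r=\frac1{s^2g_r},\qquad g_{r+1}=g_r+g_r\eta_r^{-|C|},\qquad T=s^2g_{|Q|}=s^{O(1)}.$$
Consider the layered script with parameter $\eta_r$ at rank $r$ and with traps as side nodes.

Cut the main play into *phases*, each ending with a split or with the end of the play. Condition on the history before a phase. Let $S_r$ be the expected number of its steps at rank $r$, and let $R_r$ be the expected number of those that make progress. By (2), $S_r\le R_r\eta_r^{-|C|}$. A step that makes progress is either the last of its phase or is followed by a step of lower rank. By induction on $r$,
$$R_r\le1+\sum_{r'<r}S_{r'}\le g_r.$$
Thus the phase has expected length at most $g_{|Q|}$. By (2), it ends in an exit with probability at most $\sum_r2\eta_rR_r\le2|Q|/s^2$.

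The first $s$ phases therefore contain an exit with probability at most $2|Q|/s$. By Markov's inequality, they last $T$ steps with probability at most $1/s$. If neither happens, the play contains a fatal pair or at least $s$ splits. So (1) is at most $(2|Q|+1)/s+(1-1/m)^s=O(1/s)$.

The construction has $2^{O(T)}$ outcomes, and their disjoint union has $2^{O(T)}$ nodes. Take $s=\lfloor(\log n)^{2\gamma}\rfloor$, with $\gamma$ so small that $T=o(\log n)$. ∎

**Lemma 8.** *Let $q_0\notin\mathsf{Lin}$. If a script with $O(n)$ nodes carries a $\beta$-hard distribution for every $q\notin\mathsf{Rand}$, then $N'(O(n))\ge\beta^{-n}$.*

*Proof.* Use these side nodes, the moves from (L), and $T=n|Q|$ layers. The script has $O(n)$ nodes. Every main play contains a fatal pair or at least $n$ splits. Apply (1) and Lemma 2. ∎

*Proof of Theorem 1.* The upper bounds follow from Proposition 1 and Lemmas 1, 2, and 4. The lower bounds follow from Lemma 1 and Lemmas 5–8.

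All fixed points can be computed in polynomial time once we can test for the set $B$ in the definition of $\mathsf{Rand}$. Start with $B=C$. Whenever a move has no exit in $B$, delete the outputs that do not stay with it. No element of a valid witness is ever deleted, and a nonempty final set is itself a witness. ∎

### 5.3 Specifications with Four Growth Rates

By Lemmas 1 and 3, the inclusion $\mathsf{Free}\subseteq\mathsf{Dom}$ says that, from every state at which all plants are admissible, one controller is correct for all of them. It holds, for example, if the plant and the environment can force a violation from every state other than an accepting sink.

**Theorem 2.** *If $\mathsf{Free}\subseteq\mathsf{Dom}$, then $I_\varphi(n)=\Theta(n\log n)$ in case 4 of Theorem 1.*

*Proof.* By Lemma 8, it suffices to improve the hardness in Lemma 7 to $n^{-\Omega(1)}$, using $O(n)$ nodes. Let $G=\mathsf{Rand}$. A move that allows two outputs has only free successors, so all its allowed outputs are exits.

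At $q\notin G$, fact (R) with $B=C$ gives a move $a_q$ without exit. It allows a single output $c_q$. Fact (R) with $B=\{c_q\}$ gives a move $b_q$ that makes progress with $c_q$. If $b_q$ forbids $c_q$, call $q$ a *fork*. Otherwise $b_q$ allows only $c_q$, and we replace $a_q$ by $b_q$.

From a given state outside $G$, follow the main directions of the pairs $(a_q,c_q)$. Every $|Q|$ consecutive steps contain a fork or a split. For $\ell=\lfloor\sqrt n\rfloor$, the path of the first $2\ell|Q|$ steps thus contains $\ell$ forks or $\ell$ splits.

In the first case, make $\ell$ copies of the path, where copy $i$ ends with the move $b_q$ at the $i$-th fork. A strategy that follows a later copy outputs $c_q$ at this fork, so it fails on copy $i$. The uniform distribution on the copies is therefore $1/\ell$-hard.

In the second case, attach traps to the first $\lfloor\log_m\ell\rfloor$ splits in all possible ways. This gives at most $\ell$ copies, and their uniform distribution is $(1-1/m)^{\lfloor\log_m\ell\rfloor}$-hard. Both constructions use $O(\ell^2)=O(n)$ nodes. ∎

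## 6 Intermediate Growth Rates

In this section, we show that case 4 of Theorem 1 contains infinitely many rates. As in Example 1, $p$, $c$, and $e$ are bits. We call $p=1$ a *tick* and $c=1$ a *call*.

### 6.1 Triggered Tests

A *test* is a safety automaton over $(p,c)$ whose states are *levels* $0,\dots,k$, a safe sink $\top$, and an unsafe sink $\bot$. We require that $c=p$ never leads from a level to $\bot$.

The *triggered* specification has an additional initial state $\iota$. There, a call leads to $\bot$. Without a call, $e=0$ stays in $\iota$ and $e=1$ leads to level 0. At a level, the automaton follows the test if $e=0$ and moves to $\top$ if $e=1$.

All states except $\bot$ are free. Hence a script node emits a bit and allows exactly those outputs that do not lead to $\bot$ under $e=0$. We call the nodes at level 0 *start nodes*. We use three observations.

**Lassos.** In a script with at most $n$ nodes, the nodes reached from a node with state $\iota$ under $e=0$ form a lasso with at most $n$ positions. Each position triggers one start node. To specify a strategy that follows the initial node, it suffices to give the two lengths of the lasso and, for each position, a strategy that follows its start node.

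**Functional Graphs.** A function $f$ on at most $n$ nodes, with labels from a fixed set, can be described up to isomorphism by $O(n)$ bits. Indeed, deleting one cycle edge $(v,f(v))$ from each component leaves a tree rooted at $v$. Write these trees as labeled bracket expressions and mark the nodes $f(v)$. The description also numbers the nodes.

**LTL Definability.** In the tests below, every letter acts on the levels as an order-preserving partial map, with all other transitions leading to sinks. Since $\iota$ is never re-entered, no word induces a nontrivial cycle on the states. The automata are thus counter-free. Counter-free automata recognize first-order definable languages, and first-order logic and LTL define the same $\omega$-languages (see [14]). So the property that no prefix leads to $\bot$ is expressed by a safety LTL formula.

### 6.2 The Double-Tick Test

This test has levels 0 and 1. A call leads to $\top$ on a tick and to $\bot$ otherwise. Without a call, $p=0$ leads to level 0, while a tick leads from level 0 to level 1 and from level 1 to $\bot$. Thus the controller must call some tick before it has missed two in a row.

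**Theorem 3.** *The triggered double-tick test is a safety LTL specification with adaptation cost $\Theta(n\log\log n)$.*

*Proof.* Level 1 is not in $\mathsf{Dom}$, since its moves are $(0,\{0\})$ and $(1,\{1\})$. It follows that $\mathsf{Dom}=\{\top\}$. Now evaluate the condition for $\mathsf{Rand}$ with $X=\{\top\}$. At both levels, the move $(0,\{0\})$ forces $B=\{0\}$. A tick then excludes level 1, and consequently level 0. At $\iota$, both successors lie outside $\mathsf{Dom}$. Hence $\mathsf{Rand}=\{\top\}$. The successors of $\iota$ are both outside $\mathsf{Rand}$ and include $\iota$ itself, so $\iota\notin\mathsf{Lin}$. Theorem 1 gives the lower bound.

For the upper bound, fix a script with at most $n$ nodes. Let $f$ map each node at a level to its successor under $c=e=0$, or to itself if $c=0$ is forbidden. Describe $f$, with levels and emitted bits, in $O(n)$ bits. We show that this description determines $O(\log n)$ strategies, one of which follows any given start node $u$.

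Let $t_1,t_2,\dots$ be the numbers of zeros before the successive ticks on the orbit of $u$. If no two ticks are consecutive, then never calling follows $u$. Otherwise, let $J\ge2$ be least with $t_J=0$. If $J\le\log n+1$, use the strategy that calls immediately after tick number $J-1$.

If $J>\log n+1$, let $U_j$ be the set of start nodes whose orbits begin with the gaps $t_1,\dots,t_j$. Since $u\in U_j$ and $|U_0|\le n$, some $j\le\log n+1$ satisfies $|U_j|>|U_{j-1}|/2$. Use the strategy that observes $j-1$ ticks, computes $U_{j-1}$, and calls after the gap shared by a strict majority of that set. This gap is $t_j$.

Each lasso position thus needs $O(\log\log n)$ further bits. ∎

### 6.3 The Ladder Test

For $k\ge1$, the *$k$-ladder* has the following transitions, where level $k+1$ stands for $\top$.

| | $p=0,\ c=0$ | $p=0,\ c=1$ | $p=1,\ c=0$ | $p=1,\ c=1$ |
|---|---|---|---|---|
| level $0$ | $1$ | $\bot$ | $\bot$ | $1$ |
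| level $i\ge1$ | $i$ | $\bot$ | $i-1$ | $i+1$ |

At level 0, the controller must predict one bit, and it then *climbs*. At higher levels, it climbs by calling the next tick and *falls* by letting it pass.

We divide plays with $e=0$ into *rounds*. A round at level 0 is one step, and its *value* is the emitted bit. A round at a higher level lasts up to and including the next tick. Its value is the number of zeros before that tick, and the node emitting the tick is its *end node*. If no tick comes, the round is infinite.

**Theorem 4.** *For every $k\ge1$, the triggered $k$-ladder is a safety LTL specification with adaptation cost $\Theta\big(n(\log n)^{k/(k+1)}\big)$.*

Both bounds use a parameter $\rho$ of order $(\log n)^{1/(k+1)}$. Intuitively, the plant hides $\rho^i$ bits in each round at level $i$. By paying $\rho^i$ bits for a climb, the controller gets to observe $\rho^{i+1}$ bits for free. Reaching the top and identifying the start node then both cost about $\rho^k$ bits.

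*Proof of the lower bound.* Let $\rho\ge5$ be an integer and let $h=(\rho+2)\rho^k$. Each *seed* in $\{0,1\}^h$ defines a start node as follows. A round at level $i$ removes the next $\rho^i$ bits from the seed and uses them, read as a number, as its value. If too few bits remain, the script moves to a default node. A node stores a level, a counter, and the remaining seed. So one script with at most $2^{3h}$ nodes serves all seeds. Choose the largest $\rho$ with $2^{3h}\le n$.

Fix a strategy and draw the seed uniformly. Given the past, the strategy climbs for at most one value of a round. At level $i$, it therefore climbs with probability at most $2^{-\rho^i}$.

Give a climb from level $i$ the weight $\rho^i$, and let $w$ be the total weight so far. Between rounds, define $Z=2^{(w+i)/2}$, where $i$ is the current level. Put $Z=0$ after a forbidden output. A round at level 0 doubles $Z$ with probability $1/2$ and otherwise sets it to zero. A round at level $i\ge1$ multiplies $Z$, in expectation, by at most
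$$2^{-\rho^i}\,2^{(\rho^i+1)/2}+2^{-1/2}\le\tfrac14+2^{-1/2}<1.$$
Initially $Z=1$, and there are at most $h$ rounds. So the final value of $Z$ has expectation at most 1.

If the strategy follows the start node, it reaches $\top$ or runs out of seed. In the first case, $w\ge\rho^k$. In the second case, more than $h-\rho^k=(\rho+1)\rho^k$ bits were used. Each fall from level $i+1$ can be matched with a distinct earlier climb from level $i$, so at most $(1+\rho)w$ bits were used. Again $w\ge\rho^k$. By Markov's inequality, the distribution is $2^{-\rho^k/2}$-hard.

Finally, add a path of $n$ nodes with state $\iota$ that emit 0 and trigger independently drawn start nodes. Any strategy follows its first node with probability at most $2^{-n\rho^k/2}$. By Lemma 2, $\log N'(O(n))\ge n\rho^k/2$. ∎

The upper bound faces an obstacle that was absent from Theorem 3. An end node can have two relevant successors, so the script is no longer a functional graph. We therefore describe only a random fraction $1/\rho$ of the climbing edges, and we show that waiting for one of them is affordable.

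*Proof of the upper bound.* Fix a script with at most $n$ nodes and a node with state $\iota$. Let $\rho=\lceil(\log n)^{1/(k+1)}\rceil$. Put each node into a set $H$ independently with probability $1/\rho$.

*Step 1: Walks.* For each start node $u$, we define a finite *walk*. Its *record* $t_1,d_1,t_2,d_2,\dots$ lists the values of its rounds and the decisions to climb or fall. Let $U_0$ be the set of all start nodes. Let $U_j$ be the set of those that yield the values $t_1,\dots,t_j$ under the decisions $d_1,\dots,d_{j-1}$. Round $j$, at level $i\ge1$, is *cheap* if
$$|U_j|\ge2^{-\rho^i}|U_{j-1}|.$$
Cheapness is determined by the script and the record up to $t_j$. For a fixed record of $j-1$ rounds, different values $t_j$ give disjoint subsets of $U_{j-1}$. So at most $2^{\rho^i}$ values are cheap.

The walk climbs at level 0 and in cheap rounds whose end node is in $H$. In all other rounds it falls. It stops when it reaches $\top$, when the next round is infinite, or when the next round would begin at the same node as an earlier round.

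Reproducing the walk is enough to follow $u$. In the three cases, a strategy continues arbitrarily, outputs 0 forever, or periodically repeats its outputs since the earlier round.

*Step 2: Expected length.* Let $y_i$ be the number of rounds of the walk at level $i$, and let $x_i$ be the number of climbs among them. Let $i\ge1$. Since $u\in U_j$ for all $j$, at most $(\log n)/\rho^i\le\rho^{k+1-i}$ rounds at level $i$ are not cheap.

The walk consults $H$ only at the end nodes of its cheap rounds. If it consults a node for the second time, it repeats its decision and stops. Every other query concerns a new node and succeeds with conditional probability $1/\rho$. The expected number of cheap rounds at level $i$ is thus at most $\rho\,\mathbb E x_i+1$. Altogether,
$$\mathbb E y_i\le\rho\,\mathbb E x_i+\rho^{k+1-i}+1,\qquad x_{i-1}\le y_i+1,\qquad x_k\le1,\qquad y_0=x_0.$$
Downward induction gives $\mathbb E x_i=O(\rho^{k-i})$ for all $i$. Hence the quantity
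$$L(u)=1+\sum_{i=0}^k\big(y_i+\rho^ix_i\big)$$
has expectation $O(\rho^k)$.

*Step 3: Description.* The *outline* of a walk consists of its decisions, its reason for stopping, and the index of the repeated round, if any. It takes $O(L(u))$ bits. Let $f$ be the successor function under $e=0$, with $c=p$ at level 0 and $c=0$ at higher levels. We write down:

1. the function $f$, with levels and emitted bits;
2. the climbing edge of every end node in $H$ at levels $1,\dots,k-1$;
3. the outline of the walk of every start node.

These data determine the records of all walks. For each partial record ending in a decision, they therefore determine the sorted list of values $t$ such that some walk continues the record with $t$ and a climb. At level $i$, this list has at most $2^{\rho^i}$ entries, because its values are cheap for $i\ge1$ and are bits for $i=0$. We add:

4. the lengths of the lasso and, for each position, the outline of the walk triggered there, together with the list index of the value of each of its climbs.

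Item 1 takes $O(n)$ bits. Item 2 takes $O((|H|+1)\log n)$ bits. Items 3 and 4 take $O(L(u))$ bits for each start node and each lasso position, plus $O(\log n)$ bits. The expected total is $O(n\rho^k)$, so some choice of $H$ attains this bound.

*Step 4: Decoding.* The description determines a strategy. When the test is triggered, the strategy reads the entry for the current lasso position and maintains the record of the walk. If the outline prescribes a fall, it outputs 0 until it sees a tick, and thereby learns the value of the round. If the outline prescribes a climb, it looks up the value $t$ in the list for the current record. It then outputs $t$ at level 0, or $t$ zeros followed by a call at a higher level. This reproduces the walk.

Every node with state $\iota$ is thus followed by a strategy with a description of $O(n\rho^k)$ bits. By Lemma 2, $\log N'(n)=O(n\rho^k)$. ∎

## 7 Conclusions

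The adaptation cost measures how much of a plant a safety controller needs to know in advance. Up to linear cost, the classification is complete and decidable: the cost is bounded, logarithmic, or linear. Above that, it jumps to at least $n\log\log n$, and infinitely many rates occur below the maximum $n\log n$. The maximum is already attained by the invariant $\Box\neg p$. For this formula, no choice of prophecies saves more than a constant factor, in the worst case, over reading the whole plant.

Our upper bounds count checks of arbitrary prophecies and do not bound the time needed to evaluate them. It also remains open whether case 4 of Theorem 1 contains rates other than those of Theorems 2–4, and whether its exact rate can always be computed from the automaton.

## References

1. B. Finkbeiner, N. Metzger, S. P. Nayak, A.-K. Schmuck: Synthesis of universal safety controllers. TACAS 2025. arXiv:2501.18445.
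2. B. Finkbeiner, N. Metzger, S. P. Nayak, A.-K. Schmuck: Universal safety controllers with learned prophecies. arXiv:2511.11390.
3. W. Damm, B. Finkbeiner: Automatic compositional synthesis of distributed systems. FM 2014.
4. O. Kupferman, Y. Lustig, M. Y. Vardi, M. Yannakakis: Temporal synthesis for bounded systems and environments. STACS 2011.
5. E. Hazard, O. Idir, D. Kuperberg: Explorable parity automata. arXiv:2410.23187.
6. H.-J. Böckenhauer, D. Komm, R. Královič, R. Královič, T. Mömke: On the advice complexity of online problems. ISAAC 2009.
7. B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, A. S. Morse: Multiple model adaptive control. Part 1: Finite controller coverings. Int. J. Robust Nonlinear Control 10 (2000).
8. F. Colonius, C. Kawan: Invariance entropy for control systems. SIAM J. Control Optim. 48 (2009).
9. L. de Alfaro, T. A. Henzinger, O. Kupferman: Concurrent reachability games. Theor. Comput. Sci. 386 (2007).
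10. K. Etessami, E. Martinov, A. Stewart, M. Yannakakis: Reachability for branching concurrent stochastic games. ICALP 2019. arXiv:1806.03907.
11. N. Littlestone: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2 (1988).
12. A. Neyman, D. Okada: Repeated games with bounded entropy. Games Econ. Behav. 30 (2000).
13. O. Kupferman, M. Y. Vardi: Model checking of safety properties. CAV 1999.
14. V. Diekert, P. Gastin: First-order definable languages. In: Logic and Automata: History and Perspectives. Amsterdam University Press (2008).
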